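# A Square-Root Law for Collecting Federated Learning Models over Unreliable Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how reliably a base station (BS) can collect the local models of federated learning (FL) users when lost packets may be resent before a deadline. Each user has one packet and occupies at most one resource block (RB) per slot. Packet errors are independent, with known probabilities that depend on the user, the RB and the transmit power. The RBs form pools of at most $k$ statistically identical blocks.

The residual error probabilities and expected energies of every adaptive scheduler satisfy a linear program. We prove a near converse. Every feasible point of this program, computed with success probabilities multiplied by $1-\beta$, is achieved by an explicit scheduler with $O(\sqrt{k\lambda}+\lambda)$ additional RBs per pool, where $\lambda=\ln(36k/\beta)$. Nothing is lost in deadline, expected energy, or any user's error probability. The margin does not depend on the number of users or pools, the deadline, the link qualities, or how small the error targets are. Its order is optimal in the worst case when $k$ is large and $e^{-k}\le\beta\le k^{-2}$.

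If all pools have size $k$ and all link error rates are at least $q_*>0$, both the additional RBs and the factor $1-\beta$ can be avoided. The cost is two slots and a factor $1+O(\sqrt\Delta+\Delta)$ in deadline and energy, where $\Delta=\ln(2k/q_*)/k$. Up to these margins, the scheduler minimizes the strongly convex training-loss bound of Chen et al. over all adaptive retransmission policies.

## I. Introduction

In each step of wireless FL, the BS must collect many local models through a few unreliable RBs. Chen et al. [1] bounded the training loss in terms of the probabilities that these models are lost. They then minimized the bound over user selection, RB allocation and transmit power. Each user in their model has one attempt per step, so the allocation is a bipartite matching.

When the deadline permits several attempts, the problem becomes a Markov decision process on subsets of users. A reliable RB may be best saved for whichever users fail elsewhere, and those users are not known in advance. The question is which combinations of error probabilities, delays and energies the network can deliver.

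### A. Related Works

The works [2], [3] analyze or optimize user scheduling for FL with packet errors, and [4] optimizes a retransmission limit for each link. These works consider particular families of policies.

For one shared channel, Hou, Borkar and Kumar [5] characterized the achievable delivery probabilities under a deadline. Lashgari and Avestimehr [6] showed that the polymatroid structure of this region is lost with several heterogeneous channels. They approximated the total throughput to within an additive square-root term. For the related objective of the expected time to finish $U$ unreliable jobs, [7] and [8] give approximation ratios $O(\log U)$ and $O(\log\log U)$, respectively.

Our linear program imposes capacity constraints only in expectation, an idea due to Whittle [9]. Such relaxations are asymptotically accurate in many large systems [10]–[12]. Those guarantees bound an additive error in total or average reward. They do not control an individual failure probability that is smaller than this error. A Chernoff bound and a union bound do control it, but for a target $\varepsilon$ and a deadline $T$ they need a margin that grows with $\ln(T/\varepsilon)$ and with the number of pools.

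Square-root capacity margins are classical for a single queue [13] and for rounding a capacity constraint in online allocation [14]. In our setting, a user turned away by one pool stays in the network and loads other pools later. Congestion can therefore sustain itself. We control it with a witness tree, a technique used in [15], [16].

### B. Contributions

To our knowledge, this is the first characterization of the users' error probabilities on heterogeneous RBs whose accuracy is uniform in the network size, the deadline and the error targets.

- We show that a linear program describes the achievable error probabilities and expected energies, up to a square-root margin in each pool and a factor $1-\beta$ in the success probabilities (Theorem 1).
- We give a scheduler under which all contention, including its later effects, harms each user no more than an independent erasure of probability $\beta$ per attempt (Theorem 2).
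- We show that the order of the margin cannot be improved for large $k$ and $e^{-k}\le\beta\le k^{-2}$ (Theorem 3).
- For error rates bounded away from zero, we exchange the margins for a longer deadline and more energy on the original network (Proposition 2). We apply both results to the loss bound of [1].

Section II gives the model, and Section III analyzes the achievable region. Section IV treats the training loss, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Machine Learning Model

There are $U$ users. User $i$ has $K_i$ samples, and $K=\sum_iK_i$. The training loss $F$ is the average of the $K$ sample losses. In a learning step, each user takes a gradient step on its average local loss, starting from the global model $\boldsymbol g$. As in [1], the BS averages the received models with weights proportional to $K_i$. If none arrives, it keeps $\boldsymbol g$.

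### B. Transmission Model

A learning step has $T$ uplink slots, and each local model is one packet. The RBs are divided into *pools* of statistically identical blocks. Pool $n$ has $k_n\ge1$ RBs. We write $\boldsymbol k=(k_n)$ and $k=\max_nk_n$. Pools of size one are allowed.

A user is *pending* until its packet is received. In each slot, a pending user occupies at most one RB, and an RB carries at most one user. A *scheduler* makes these assignments. It may use randomness and all earlier outcomes.

### C. Packet Error Rates and Energy Consumption

User $i$ has a finite set $\mathcal L_i$ of *links*. A link $\ell$ specifies a pool $n(\ell)$ and a transmit power. One use of it costs energy $e_\ell\ge0$ and succeeds with a known probability $p_\ell\in(0,1]$, independently of all other transmissions. No structure is assumed on $\boldsymbol p=(p_\ell)$. In particular, it may be given by the fading model of [1].

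### D. Problem Formulation

A *specification* consists of numbers $\varepsilon_i(t)$ and $E_i$, for $i\le U$ and $t\le T$. A scheduler meets it if, for all $i$ and $t$,

$$\Pr(i\text{ is pending after slot }t)\le\varepsilon_i(t),\qquad \mathbb E[\text{transmit energy of }i]\le E_i .$$

Let $\mathcal A(\boldsymbol k,\boldsymbol p)$ be the set of specifications that some scheduler meets. Our goal is to determine this set and to construct the schedulers.

## III. Analysis of the Achievable Region

### A. A Linear Program

Consider variables $y_{\ell,t}\ge0$, and put

$$u_i(t)=1-\sum_{s\le t}\sum_{\ell\in\mathcal L_i}p_\ell y_{\ell,s}.$$

Let $\mathcal P(\boldsymbol k,\boldsymbol p)$ be the set of specifications for which the following constraints are feasible:

$$\sum_{\ell\in\mathcal L_i}y_{\ell,t}\le u_i(t-1),\qquad \sum_{\ell:\,n(\ell)=n}y_{\ell,t}\le k_n,\tag{1}$$

$$u_i(t)\le\varepsilon_i(t),\qquad \sum_t\sum_{\ell\in\mathcal L_i}e_\ell y_{\ell,t}\le E_i.\tag{2}$$

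**Theorem 1.** *Let $0<\eta\le1$ and $0<\beta<1$. Suppose that the integers $\hat k_n$ satisfy*

$$\hat k_n\ge(1+\eta)k_n+\frac{700}{\eta}\ln\frac{36k}{\beta}.\tag{3}$$

*Then*

$$\mathcal A(\boldsymbol k,(1-\beta)\boldsymbol p)\subseteq\mathcal P(\boldsymbol k,(1-\beta)\boldsymbol p)\subseteq\mathcal A(\hat{\boldsymbol k},\boldsymbol p)\subseteq\mathcal P(\hat{\boldsymbol k},\boldsymbol p).\tag{4}$$

The proof follows Theorem 2. With $\lambda=\ln(36k/\beta)$ and $\eta=\min\{1,\sqrt{\lambda/k}\}$, condition (3) asks for $O(\sqrt{k\lambda}+\lambda)$ additional RBs per pool. For example, take pools of equal size and $\beta=k^{-2}$. The two networks in (4) then differ by a fraction $O(\sqrt{\ln k/k})$ in bandwidth and by a fraction $k^{-2}$ in success probability.

### B. The Cost of Contention

A *pattern* for user $j$ lists, for each slot $t$, at most one link that $j$ requests if it is still pending. Let $p_j(t)$ be the success probability of that link, with $p_j(t)=0$ if there is none. A pair $(n,t)$ of a pool and a slot is a *cell*. Define

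$$V_j^\beta(t)=\prod_{s\le t}\bigl(1-(1-\beta)p_j(s)\bigr).$$

This would be the probability of remaining pending if every request were granted but suffered an additional independent erasure of probability $\beta$.

Set

$$\Lambda=2\ln\frac{36k}{\beta},\qquad a_n=\left\lceil(1+\eta)k_n+\frac{6\Lambda}{\eta}\right\rceil,\qquad m=\left\lceil\frac{162\Lambda}{\eta}\right\rceil.\tag{5}$$

Condition (3) implies $a_n+2m\le\hat k_n$.

**Algorithm 1: Scheduling with reserve RBs.** Give pool $n$ a total of $a_n+m$ *main* RBs and $m$ *reserve* RBs. Each pending user is either *regular* or *deferred*, and all users start as regular. In each slot and each pool:

1. Assign the main RBs to regular requesters, in decreasing order of success probability.
2. Assign the reserve RBs to deferred requesters in the same way. In both steps, break ties by user index.
3. Call a pending requester *blocked* if it gets no RB. Make each blocked regular user $j$ deferred with probability $p_j(t)$, independently.

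A deferred user stays deferred until its packet is received. By Step 3, a user ceases to be regular with probability $p_j(t)$ whether or not it is served. The regular periods of different users are therefore independent.

**Theorem 2.** *Let the users draw their patterns independently of one another. Suppose that every cell $(n,t)$ satisfies*

$$\sum_j\mathbb E\Bigl[\mathbf 1\{\text{the pattern of }j\text{ uses }(n,t)\}\,V_j^\beta(t-1)\Bigr]\le k_n.\tag{6}$$

*Here the $k_n$ may be any positive reals bounded by some $k\ge1$. Under Algorithm 1 with parameters (5), for all $i$ and $t$,*

$$\Pr(i\text{ is pending after slot }t\mid\text{pattern of }i)\le V_i^\beta(t).$$

*Proof.* See Appendices A and B. ∎

Theorem 2 is much stronger than a bound on the chance of being blocked once. For instance, a user who requests error-free links in $t$ slots fails with probability at most $\beta^t$, although its blocking events are dependent.

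*Proof of Theorem 1.* Given any scheduler, let $y_{\ell,t}$ be the probability that it uses link $\ell$ in slot $t$. Then $u_i(t)$ is the probability that $i$ is pending after slot $t$, and (1) holds. This proves the first and third inclusions.

For the second, take a solution of (1)–(2) with success probabilities $(1-\beta)\boldsymbol p$. Independently for each user $i$ and slot $t$, put link $\ell\in\mathcal L_i$ in the pattern with probability $y_{\ell,t}/u_i(t-1)$. Choose no link with the remaining probability, or if $u_i(t-1)=0$. Induction on $t$ gives

$$\mathbb EV_i^\beta(t)=u_i(t),\qquad \mathbb E\bigl[\mathbf 1\{\ell\text{ is chosen in slot }t\}\,V_i^\beta(t-1)\bigr]=y_{\ell,t}.$$

Thus (6) holds. By Theorem 2, user $i$ is pending after slot $t$ with probability at most $u_i(t)$. Since that theorem is conditional on the pattern, link $\ell$ is used in slot $t$ with probability at most $y_{\ell,t}$. Hence the specification is met. ∎

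### C. Necessity of the Margin

**Theorem 3.** *There are constants $c>0$ and $k_0$ with the following property. If $k\ge k_0$ and $e^{-k}\le\beta\le k^{-2}$, there is a network with $T=2$ and two pools of size $k$ for which the second inclusion in (4) fails whenever*

$$\hat k_1,\hat k_2\le k+c\sqrt{k\ln(1/\beta)}.$$

*Proof.* Take $U=\lfloor k+\tfrac32(1-\beta)k\rfloor$ users. Each succeeds with probability $1/2$ in pool 1 and with probability $1$ in pool 2. All energies are zero.

In the program for $(1-\beta)\boldsymbol p$, put $y=k/U$ on every link in slot 1. This gives $\sum_iu_i(1)\le k$. In slot 2, put $y=u_i(1)$ on the link of user $i$ to pool 2. Then $\sum_iu_i(2)\le\beta k\le\sqrt\beta$.

It suffices to consider two pools of size $\hat k=k+s$, where $s=\lfloor c\sqrt{k\ln(1/\beta)}\rfloor$. The number of deliveries by pool 1 in slot 1 is stochastically at most $X\sim\mathrm{Bin}(\hat k,1/2)$. Pool 2 serves at most $2\hat k$ users in total. Every other user fails with probability at least $1/2$. So, under any scheduler, the expected number of missing users is at least

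$$\tfrac12\Pr(X\le U-2\hat k-1)\ge\tfrac12\Pr(X\le\hat k/2-x),\qquad x=\tfrac52s+3.$$

We use the standard binomial estimate $\Pr(X\le\hat k/2-x)\ge c_0e^{-x^2/(c_0\hat k)}$, valid for $0\le x\le\hat k/8$ with an absolute constant $c_0>0$. It applies for small $c$ and large $k$, because $s\le ck$. For small enough $c$, the resulting lower bound is at least a constant times $\beta^{1/4}$. This exceeds $\sqrt\beta$ for large $k$. ∎

In this range of $\beta$, Theorems 1 and 3 show that the worst-case margin is $\Theta(\sqrt{k\ln(1/\beta)})$. The example also shows why $\beta>0$ is needed. At $\beta=0$ the program promises zero error, which requires $2\hat k\ge U$ and hence a margin linear in $k$.

## IV. Optimization of the Training Loss Bound

### A. Dependence on the Residual Errors

We use the assumptions of [1]. The loss $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and the learning rate is $1/L$. Every sample loss $f$ satisfies $\|\nabla f\|^2\le\zeta_1+\zeta_2\|\nabla F\|^2$.

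The scheduler is run afresh in each learning step and does not look at the models. Define

$$\delta=\frac1K\sum_iK_i\Pr(i\text{ is pending after slot }T).$$

The next bound is that of [1]. We repeat the argument because retransmission makes the losses of different users dependent.

**Proposition 1.** *If $4\zeta_2\delta<1$, then after $s$ learning steps*

$$\mathbb EF(\boldsymbol g_s)-F^*\le\Bigl(1-\frac\mu L(1-4\zeta_2\delta)\Bigr)^s\bigl(F(\boldsymbol g_0)-F^*\bigr)+\frac{2\zeta_1\delta}{\mu(1-4\zeta_2\delta)}.\tag{7}$$

*Proof.* Let $X\in[0,1]$ be the fraction of samples missing in a step, so $\mathbb EX=\delta$. The gradient applied by the BS differs from $\nabla F$ by a vector $\boldsymbol o$ with $\|\boldsymbol o\|^2\le4X^2(\zeta_1+\zeta_2\|\nabla F\|^2)$. By smoothness, the step changes $F$ by at most $(\|\boldsymbol o\|^2-\|\nabla F\|^2)/(2L)$. Now use $\mathbb EX^2\le\delta$ and $\|\nabla F\|^2\ge2\mu(F-F^*)$, and iterate. ∎

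The bound (7) increases with $\delta$. We therefore solve the linear program

$$\min_y\ \frac1K\sum_iK_iu_i(T)\quad\text{subject to (1) and the energy constraints in (2)},\tag{8}$$

with success probabilities $(1-\beta)\boldsymbol p$. By Theorem 1, Algorithm 1 on $(\hat{\boldsymbol k},\boldsymbol p)$ then has $\delta$ no larger than that of any adaptive scheduler on $(\boldsymbol k,(1-\beta)\boldsymbol p)$ with the same deadline and energy budgets.

Very small error targets are also useful for losses that are not convex. If $\sum_i\varepsilon_i(T)\le\varepsilon/s$, then $s$ learning steps coincide with error-free training with probability at least $1-\varepsilon$. The margin (3) does not grow with $s$, $U$ or $1/\varepsilon$.

### B. Operation without Additional RBs

**Proposition 2.** *Suppose that $1-p_\ell\ge q_*>0$ for every link. Put*

$$\Delta=\frac{\ln(2k/q_*)}{\min_nk_n},\qquad\rho=1+C(\sqrt\Delta+\Delta),$$

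*where $C$ is a suitable absolute constant. Consider any specification in $\mathcal P(\boldsymbol k,\boldsymbol p)$. On the same network $(\boldsymbol k,\boldsymbol p)$, a scheduler achieves all the final error targets $\varepsilon_i(T)$ within $\rho T+2$ slots, with expected energies at most $\rho E_i$.*

*Proof.* See Appendix C. ∎

For fixed $q_*$ and equal pool sizes, $\rho\to1$ as $k\to\infty$. If every RB is its own pool, then $\rho=O(\ln(2/q_*))$, whatever the size of the network.

### C. Implementation and Complexity

Program (8) has $T\sum_i|\mathcal L_i|$ variables and is solved once for given channel statistics. In each slot, the BS only samples the requests and sorts them within each pool.

Repeating an optimal one-slot matching is not a substitute. Take $T=2$, equal $K_i$, two pools of size $k$, and two groups of $2k$ users. The first group succeeds with probability $1$ in pool 1 and $1-\varepsilon$ in pool 2. The second group can use only pool 1, with success probability $1-\varepsilon$. The best first matching gives both pools to the first group, which forces $\delta\ge1/4$. Giving each group its own pool yields $\delta=\varepsilon$.

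## V. Conclusion

Under independent packet errors, a linear program describes what adaptive retransmission can achieve for every user at once. The description is accurate up to a factor $1-\beta$ in success probability and a square-root margin in each pool. This margin has optimal order in the range covered by Theorem 3.

The constant in (3) is large and has not been optimized, so the result is a scaling law and not a rule for sizing small systems. Energy is constrained in expectation. The learning application minimizes the bound (7), which need not equal the loss on a particular data set.

## Appendix

### A. An Exponential Moment Inequality

We first record an elementary fact. Toss finitely many independent coins with success probabilities $p_1,p_2,\dots$. Let $Y$ be the sum of the $p_s$ up to and including the first success, or the whole sum if there is none. For $0<z<1$,

$$\mathbb Ee^{zY}\le\frac1{1-z}.\tag{9}$$

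This follows by backward induction, since

$$e^{zp}\Bigl(p+\frac{1-p}{1-z}\Bigr)=\frac{e^{zp}(1-zp)}{1-z}\le\frac1{1-z}.$$

In the next lemma, the value $-1$ means that a user is absent.

**Lemma 1.** *Let $\Omega$ be a bounded interval. Let $X_j:\Omega\to\{-1\}\cup[0,1]$ be finitely many independent random step functions, each with finitely many realizations. Put*

$$r_j(\omega)=|\{\omega'\ge\omega:X_j(\omega')\ge0\}|.$$

*Suppose that $z>0$, $\alpha\ge1$, and*

$$\mathbb E\bigl[\mathbf 1\{X_j(\omega)\ge v\}e^{zr_j(\omega)}\bigr]\le\alpha\Pr(X_j(\omega)\ge v)\quad\text{for all }j,\ \omega\text{ and }v\ge0.$$

*For each $\omega$, let the $X_j'(\omega)\in\{-1\}\cup[0,1]$ be independent, with*

$$\Pr(X'_j(\omega)\ge v)=\min\{1,\alpha\Pr(X_j(\omega)\ge v)\}\quad\text{for }v\ge0.$$

*Let $\Phi_\omega(x_1,x_2,\dots)$ be bounded, measurable and nondecreasing in each $x_j$. Suppose that changing one $x_j$ changes it by at most $1$. Then*

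$$\ln\mathbb E\exp\Bigl(z\int\Phi_\omega(X(\omega))\,d\omega\Bigr)\le z\int\mathbb E\Phi_\omega(X'(\omega))\,d\omega.$$

*Proof.* First suppose that there is one function $X$. Subtracting $\Phi_\omega(-1)$, we may assume that $\Phi_\omega(-1)=0$ and $0\le\Phi_\omega\le1$. Put $Z(s)=z\int_{\omega\ge s}\Phi_\omega(X(\omega))\,d\omega$, so that $0\le Z(s)\le zr(s)$. For almost every $s$,

$$-\frac d{ds}\ln\mathbb Ee^{Z(s)}=z\,\frac{\mathbb E[\Phi_s(X(s))e^{Z(s)}]}{\mathbb Ee^{Z(s)}}.$$

Under the probability measure tilted by $e^{Z(s)}$, the event $X(s)\ge v$ has probability at most $\min\{1,\alpha\Pr(X(s)\ge v)\}$ for every $v\ge0$. By monotonicity, the right side is therefore at most $z\,\mathbb E\Phi_s(X'(s))$. Integrating over $s$ proves this case.

In general, condition on all functions except $X_1$ and apply the case just proved. This replaces $\Phi_\omega$ by its average over $X_1'(\omega)$. That average satisfies the same hypotheses in the remaining arguments, so we can continue with $X_2$, and so on. ∎

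### B. Proof of Theorem 2

Fix user $i$ and its pattern. By discarding later slots, we may assume that $t=T$. Put

$$z=\eta/3,\qquad\theta=z/9,\qquad\kappa=3\Lambda+1.$$

Since $\kappa\le3e^{\Lambda/2}$, the choices in (5) give

$$2\kappa ke^{-\Lambda}\le\beta/6,\qquad\theta m/2\ge3\Lambda.\tag{10}$$

**Step 1: Coins, intervals and probes.** Given the patterns, draw independent Bernoulli variables $\xi_j(t)$ with means $p_j(t)$. If $j$ is served, $\xi_j(t)$ decides whether its packet is received. If $j$ is regular and blocked, it decides whether $j$ is deferred. Thus $j$ is regular exactly in the slots $t\le\sigma_j$, where $\sigma_j$ is the first slot with $\xi_j=1$. We take $\sigma_j=\infty$ if there is no such slot.

Let $\Omega$ consist of one copy of $(0,1]$ for each cell. Lay these copies end to end in order of slot, and write $|\cdot|$ for length. Represent the link of $j$ in slot $t$ by the interval $I_j(t)=(0,p_j(t)]$ in the corresponding cell. Put $\Gamma_j(t)=\bigcup_{s\le t}I_j(s)$. The priority rule has the following consequence.

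> (∗) If the interval of a blocked user contains $\omega$, then all RBs for which that user competed are held by users whose intervals contain $\omega$.

Let $b_j(t)$ be the sum of $p_j(s)$ over the slots $s\le t$ in which $j$ is blocked.

For the analysis only, give each user $j$ an independent Poisson process of intensity $\kappa$ on $\Gamma_j(T)$. Call its points *probes*. For $A\subseteq\Omega$, let $\tau_j(A)$ be the first slot in which $j$ has a probe in $A$, or $\infty$ if there is none. Call $j$ a *candidate for $A$* if $\tau=\tau_j(A)$ is finite, $j$ is pending after slot $\tau-1$, and $b_j(\tau-1)>1/2$.

**Step 2: The witness tree.** Suppose that $i$ is pending after slot $T$. Start a tree with root $i$, and put $t_i=T$. Each member $j$ of the tree has a *prefix* $\Gamma_j(t_j)$. Let $A$ be the union of the current prefixes.

While some user outside the tree is a candidate for $A$, add the one with the smallest index, say $j$. Put $t_j=\tau_j(A)-1$, and label $j$ with the cell $c_j$ that it requests in slot $t_j+1$. Its parent is the earliest member whose prefix contains a probe of $j$ in that cell.

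The final labeled tree determines the order of insertion. Indeed, $A$ only grows, so a member that is eventually added is a candidate from the moment its parent is present. The next member is therefore always the smallest remaining member whose parent is present.

Now fix a labeled tree with $r$ nonroot members, and fix patterns of its members that are compatible with the labels. Its final set $A$ is then deterministic. Define its *overlap* as

$$Q=\sum_{j\text{ member}}|\Gamma_j(t_j)|-|A|.$$

Let $w_j$ be the length of the parent's interval in cell $c_j$.

For this tree to occur, each nonroot member $j$ must have a probe in that interval. It must also have no probe where its prefix meets earlier prefixes. These requirements have joint probability at most

$$e^{-\kappa Q}\prod_{j\ne i}\kappa w_j.\tag{11}$$

The following event $\mathcal E$ must also occur, and it is independent of the members' probes:

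- (a) Every member $j$ is pending after slot $t_j$.
- (b) Every nonroot member has $b_j(t_j)>1/2$.
- (c) No nonmember is a candidate for $A$.

Consider a modified system in which every transmission of a member $j$ in a slot $t\le t_j$ fails. Write $\widetilde{\mathbb E}$ for expectation in that system. Comparing the probabilities of histories gives

$$\Pr(\mathcal E)=\widetilde{\mathbb E}\Bigl[\mathbf 1_{\mathcal E}\prod_{j\text{ member}}\ \prod_{t\le t_j:\ j\text{ served}}(1-p_j(t))\Bigr].$$

Let $B=\sum_{j\text{ member}}b_j(t_j)$. Concavity of the logarithm gives $1-(1-\beta/2)p\ge(\beta/2)^p\ge e^{-\Lambda p}$. Hence the double product is at most $e^{\Lambda B}\prod_jV_j^{\beta/2}(t_j)$. On $\mathcal E$ we also have $2B\ge r$. Therefore

$$\Pr(\mathcal E)\le e^{-\Lambda r}\ \widetilde{\mathbb E}\bigl[\mathbf 1_{(c)}e^{3\Lambda B}\bigr]\prod_{j\text{ member}}V_j^{\beta/2}(t_j).\tag{12}$$

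Steps 3–5 bound the expectation in (12). They take place in the modified system, with $A$ fixed and $\tau_j=\tau_j(A)$.

**Step 3: Counting occupied RBs.** For a nonmember $j$, put

$$x_j(t)=|I_j(t)\cap A|,\qquad\pi_j(t)=1-e^{-\kappa x_j(t)}.$$

Define $\gamma_j(T)=0$ and

$$\gamma_j(t-1)=\pi_j(t)+(1-\pi_j(t))(1-p_j(t))\gamma_j(t).\tag{13}$$

Let $h_j(t)=1$ if $\tau_j\le t$, and $h_j(t)=\gamma_j(t)$ otherwise. Given the pattern and the history through slot $t$, this is the probability that $\tau_j<\infty$ and $\xi_j(s)=0$ for all $t<s<\tau_j$.

For $\omega$ in cell $(n,t)$, let $N(\omega)$ count the nonmembers with $t\le\sigma_j$ and $\omega\in I_j(t)$. Let $H(\omega)$ be the sum of $h_j(t)$ over these users. Define

$$\Phi_\omega=\begin{cases}(N(\omega)-a_n)_+,&\omega\in A,\\ \min\{(N(\omega)-a_n)_+,\,H(\omega)\},&\omega\notin A,\end{cases}\qquad G=\int\Phi_\omega\,d\omega.$$

We need three more quantities.

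- $W$ is the sum of $|I_j(t)\cap A|$ over all transmissions on reserve RBs, except those made by members within their prefixes.
- $D$ is the sum of $p_j(t)h_j(t)$ over all pairs $(j,t)$ in which a nonmember is regular and blocked.
- $Y$ is the sum, over members $j$, of the $p_j(t)$ from slot $t_j+1$ through the first such slot with $\xi_j(t)=1$, or through $T$ if there is none.

The root contributes nothing to $Y$. The variable $Y$ is independent of $G$, and (9) gives $\widetilde{\mathbb E}e^{zY}\le(1-z)^{-r}$.

Let $S\subseteq A$ be the union of the members' blocked intervals within their prefixes. We claim that

$$B\le|S|+Q,\qquad m|S|\le W+G+Q+Y,\qquad D\le G+Q+Y.\tag{14}$$

Let $\nu(\omega)$ count the prefixes that contain $\omega$. Then $\int(\nu-1)_+=Q$, which gives the first inequality. Let $\nu'(\omega)$ count the members that cover $\omega$ after their prefixes while still regular. Then $\int\nu'\le Y$.

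Take $\omega\in S$ and a blocked member whose prefix interval contains it. If that member is regular, (∗) gives $a_n+m\le N+\nu-1+\nu'$, so $m\le\Phi_\omega+\nu-1+\nu'$. If it is deferred, (∗) shows that at least $m-(\nu-1)$ of the transmissions counted in $W$ cover $\omega$. Integrating over $S$ gives the second inequality.

Finally, by (∗) and $m\ge1$, at most $(N-a_n)_++(\nu-1)_++\nu'$ blocked regular users cover any point $\omega$. The sum of $h_j$ over the nonmembers among them is bounded both by this number and by $H$. It is therefore at most $\Phi_\omega+(\nu-1)_++\nu'$. Integrating gives the third inequality.

**Step 4: The reserve RBs.** We show that

$$\widetilde{\mathbb E}\bigl[\mathbf 1_{(c)}e^{\theta(W-8D)}\bigr]\le(1+2\theta)^r.\tag{15}$$

Condition on all patterns, and reveal coins and probes slot by slot. Let $W_j(t)$ and $D_j(t)$ be the contributions of user $j$ through slot $t$. According to its state after that slot, give a nonmember the value

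$$v_j(t)=\begin{cases}1,&\text{regular or delivered},\\ 1+2\theta,&\text{deferred and }\tau_j\le t,\\ 1+8\theta(1-b_j(t))_+\gamma_j(t),&\text{deferred and }\tau_j>t.\end{cases}$$

A nonroot member has value $1+2\theta$ while pending and $1$ afterwards. Put

$$M_j(t)=e^{\theta(W_j(t)-8D_j(t))}v_j(t),$$

except that $M_j$ is set to zero once a nonmember $j$ is found to be a candidate.

We claim that $\prod_{j\ne i}M_j(t)$ is a supermartingale. The past determines who is served in the next slot, and the new coins and probes are independent across users. It is therefore enough to check each factor. We drop the indices $j,t$.

*A regular nonmember.* If it is not blocked, its factor cannot increase. If it is blocked, reveal its probes first, which determines $h$. Its value after a deferral is at most $1+8\theta h$. Its factor is thus multiplied in expectation by at most $e^{-8\theta ph}(1+8\theta ph)\le1$.

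*A member, or a deferred nonmember with $\tau_j<t$.* Its factor can increase only through a transmission counted in $W$. For such a transmission,

$$e^{\theta p}\bigl(1+2\theta(1-p)\bigr)\le1+2\theta,\tag{16}$$

because $(1+2\theta)(1-\theta p)\ge1+2\theta(1-p)$.

*A deferred nonmember with $\tau_j\ge t$.* Put $b=b_j(t-1)$. A probe falls in $A$ with probability $\pi$. In that case the factor becomes zero if $b>1/2$, and otherwise the preceding case applies. If no probe falls in $A$ and the user is blocked, we use $(1-b-p)_+\le(1-p)(1-b)_+$. Whether it is served or blocked, its expected new value, including the new exponential increment, is at most

$$\pi(1+2\theta)\mathbf 1\{b\le\tfrac12\}+(1-\pi)e^{\theta x}\bigl[1+8\theta(1-p)(1-b)_+\gamma(t)\bigr].$$

The bracket is at most $2$. Since $\kappa\ge1$, convexity gives

$$(1-\pi)e^{\theta x}\le e^{-(1-\theta)\kappa x}\le1-\pi+\theta\pi.$$

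By (13), the expected new value is therefore at most

$$1+4\theta\pi\mathbf 1\{b\le\tfrac12\}+8\theta(1-b)_+\bigl(\gamma(t-1)-\pi\bigr)\le1+8\theta(1-b)_+\gamma(t-1).$$

The right side is the old value, which proves the claim.

The initial product is $(1+2\theta)^r$, all values are at least $1$, and the root contributes to neither $W$ nor $D$. This gives (15).

**Step 5: The main RBs.** We show that

$$\ln\widetilde{\mathbb E}e^{zG}\le\beta|A|/6.\tag{17}$$

The variable $G$ depends only on the nonmembers' patterns, coins and probes. These have the same law in both systems.

Apply Lemma 1 with $X_j(\omega)=h_j(t)$ if $j$ is counted in $N(\omega)$, and $X_j(\omega)=-1$ otherwise. The event $X_j(\omega)\ge v$ depends only on the pattern of $j$, its probes, and its coins before slot $t$. So (9) verifies the hypothesis with $\alpha=1/(1-z)$. The function $\Phi_\omega$ is nondecreasing, and one user changes it by at most $1$.

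Let $N'$, $H'$ and $\Phi'_\omega$ be formed from the $X_j'(\omega)$. Given its pattern, $j$ is regular in slot $t$ with probability $V_j^0(t-1)\le V_j^\beta(t-1)$. By (6), $N'$ is thus a sum of independent Bernoulli variables with mean at most $\alpha k_n$. Since $(e^z-1)\alpha\le z(1+z)\alpha\le z(1+\eta)$, we get

$$\mathbb Ee^{z(N'-a_n)}\le e^{-2\Lambda}.$$

For $\omega\in A$, this gives $z\,\mathbb E\Phi'_\omega\le e^{-2\Lambda}$. For $\omega\notin A$, independence across users gives

$$\mathbb E\Phi'_\omega\le\mathbb E[H'\mathbf 1\{N'>a_n\}]\le\mathbb EH'\cdot\Pr(N'\ge a_n)\le\alpha e^{-2\Lambda}\,\mathbb EH(\omega).$$

It remains to integrate $\mathbb EH$. By the interpretation of $h_j$,

$$\int\mathbb EH=\sum_{j,t}\mathbb E\bigl[\mathbf 1\{\sigma_j=t\}h_j(t)\bigr]\le\sum_j\Pr\Bigl(\tau_j<\infty,\ \sum_{s<\tau_j}\xi_j(s)\le1\Bigr).$$

Given the pattern, $V_j^\beta(t-1)$ is the expectation of $\beta^{\sum_{s<t}\xi_j(s)}$. It is therefore at least $\beta\Pr(\sum_{s<t}\xi_j(s)\le1)$. Summing over the slot of the probe and using (6),

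$$\int\mathbb EH\le\frac\kappa\beta\sum_{j,t}\mathbb E\bigl[x_j(t)V_j^\beta(t-1)\bigr]\le\frac{\kappa k|A|}\beta.$$

Lemma 1 and $z\alpha\le1$ now give $\ln\widetilde{\mathbb E}e^{zG}\le2\kappa ke^{-2\Lambda}|A|/\beta$. Together with (10) and $e^{-\Lambda}\le\beta$, this proves (17).

**Step 6: Summing over trees.** By (10) and (14),

$$3\Lambda B\le3\Lambda Q+\frac\theta2m|S|\le3\Lambda Q+\frac\theta2(W-8D)+\frac z2(G+Q+Y).$$

Apply the Cauchy–Schwarz inequality, followed by (15), (17) and the bound on $Y$. This gives

$$\widetilde{\mathbb E}\bigl[\mathbf 1_{(c)}e^{3\Lambda B}\bigr]\le2^re^{\kappa Q+\beta|A|/6}.$$

Combine this with (11) and (12). The overlap terms cancel. Given its members' patterns, the tree occurs with probability at most

$$\prod_{j\ne i}\bigl(2\kappa e^{-\Lambda}w_j\bigr)\prod_{j\text{ member}}V_j^{\beta/2}(t_j)\,e^{\beta|\Gamma_j(t_j)|/6}.\tag{18}$$

We average (18) over the independent patterns of the nonroot members and sum over trees. The sum can only increase if a user may appear repeatedly, with an independent pattern at each appearance.

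We claim that the total weight of subtrees of depth at most $d$, rooted at a user $j$ with a given pattern and prefix $\Gamma=\Gamma_j(t)$, is at most $V_j^\beta(t)$. The proof is by induction on $d$. By the induction hypothesis and (6), the total weight of one child and its descendants is at most

$$2\kappa e^{-\Lambda}\sum_{s\le t}p_j(s)\,k\le\beta|\Gamma|/6.$$

Children are unordered, so summing over their number gives a factor at most $e^{\beta|\Gamma|/6}$. When $d=0$, this factor is $1$. In either case, the total is at most

$$V_j^{\beta/2}(t)\,e^{\beta|\Gamma|/3}\le V_j^\beta(t).$$

The last inequality holds factor by factor, because $e^{\beta p/3}\le1+\beta p/2$. This proves the claim.

Whenever $i$ is pending after slot $T$, some finite tree occurs. The probability of this is therefore at most $V_i^\beta(T)$. ∎

### C. Proof of Proposition 2

Construct patterns from a solution for $(\boldsymbol k,\boldsymbol p)$, as in the proof of Theorem 1. They satisfy (6) with $\beta=0$. We modify them to tolerate a positive $\beta$ and then reduce their load.

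*Repeating requests.* Let $J\ge2$ be an integer, and put $\beta=q_*/J^2$. Divide each pattern into blocks of $J$ slots, padding the last block with idle slots. In each block, independently choose one slot uniformly and repeat its request immediately. All requests of the new pattern lie in the first $T+\lceil T/J\rceil$ slots.

Every original request satisfies $1-(1-\beta)p\le(1-p)e^{p/J^2}$. Let $P$ be the sum of the success probabilities in a block. The repeated request contributes a factor with mean

$$1-(1-\beta)P/J\le e^{-P/J^2}.$$

So at the end of every block, the mean of the new $V^\beta$ is at most the original $V^0$. Just before any request inside a block, it is at most $e^{1/J}$ times the value of $V^0$ before the corresponding original request. This remains true conditionally on the choice made in that block.

The original slot carried by a given new slot has the same distribution for all users and is independent of their original patterns. Hence the new patterns satisfy (6) with loads $e^{1/J}k_n$. They meet the final error targets, and their energy bounds grow by a factor at most $(1+1/J)e^{1/J}$.

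*Small $\Delta$.* Suppose that $\Delta$ is below a small absolute constant. Take $J=\lceil\Delta^{-1/2}\rceil$ and $\eta=1/J$. For a factor $\rho_0\ge1$, move slot $s$ of user $i$ to slot $\lfloor\rho_0(s-1+\phi_i)\rfloor+1$, where the $\phi_i$ are independent and uniform on $[0,1)$.

This map is strictly increasing. The probabilities that it sends the various slots to any one new slot sum to at most $1/\rho_0$. The loads therefore fall to $e^{1/J}k_n/\rho_0\le2k$.

Since $J^2=O(k)$, we have $\ln(72k/\beta)=O(\Delta\min_nk_n)$. Algorithm 1 thus needs at most

$$\Bigl(\frac{(1+1/J)e^{1/J}}{\rho_0}+O(\sqrt\Delta)\Bigr)k_n$$

RBs in pool $n$. This is at most $k_n$ for some $\rho_0=1+O(\sqrt\Delta)$. The number of slots is at most $\lceil\rho_0(T+\lceil T/J\rceil)\rceil\le\rho T+2$.

*Other $\Delta$.* Take $J=2$ and $\eta=1$. Algorithm 1 needs $O(1+\Delta)k_n$ RBs in pool $n$. Emulate each of its slots by $O(1+\Delta)$ slots of the original network.

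In both cases, Theorem 2 gives the stated error and energy bounds. ∎
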